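\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,natbib}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}

\title{\bf Recursive Importance Sampling with Instance-Optimal Replenishment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Recursive Bayesian methods reweight a Monte Carlo sample as data arrive and replenish it when it degenerates. We ask how cheaply the effective sample size can be kept above a given level for every partial posterior, with cost measured by likelihood evaluations at the particles. We first assume perfect replenishment, meaning that the current and past posterior densities can be used freely to design proposals. We give a rule that never looks ahead and that, for every model and every data set, costs at most twice as much as the best schedule chosen with knowledge of all the data. For continuous parameters, the comparison extends to all unbiased particle methods with the same worst-case variance. The factor two cannot be improved, and for the effective sample size of R\'enyi order $\gamma$ the sharp factor is $\gamma^{1/(\gamma-1)}$. The upper bounds hold for every monotone submodular evaluation cost. We then replace the posteriors by fitted densities with squared Hellinger error at most $\varepsilon/2$. Excluding the cost of fitting, a variant of the rule attains error $O(\varepsilon)$ at no more than twice the cost of any particle method with error $\varepsilon$, biased or not. In contrast, on a family of well-specified models with $n$ i.i.d.\ observations, every online rule that replaces the whole sample exceeds the optimal cost by a factor of order $n$.
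\end{abstract}

\noindent{\it Keywords:} Bayesian, Competitive Analysis, Effective Sample Size, Sequential Monte Carlo, Submodularity

\section{Introduction}\label{sec:intro}

Many Bayesian computations require a whole sequence of posterior distributions. This happens when data are streamed, when forecasts are validated \citep{burkner}, and when partial posteriors serve as a bridge to the full posterior \citep{chopin,delmoral,hooten}. Importance sampling (IS) lets one set of particles serve many of these targets, but the weights eventually degenerate. New particles must then be drawn and evaluated on all past data, so the cost of the computation depends heavily on how this replenishment is organized.

The usual rule replaces the sample whenever its effective sample size (ESS) falls below a threshold. In Gaussian examples the resulting times spread out exponentially \citep{carmier}. \citet{barreto} derived the limiting distribution of the sample quality for regular, possibly misspecified, i.i.d.\ models under perfect replenishment. They concluded that exponentially spaced times give the best order of cost compatible with non-degenerate weights, and built their RAISOR algorithm on this conclusion. Their comparison is asymptotic and is restricted to schemes that replace the whole sample. They leave dependent data and imperfect replenishment open.

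Old particles can also be retained and combined with new ones through mixture weights \citep{veach,cornuet,karamanis}. When all targets are known in advance, the choice of a common proposal is a convex problem \citep{demange,cerou} closely related to the information radius of \citet{sibson}. When they arrive one at a time, efficient samplers exist under log-concavity, smoothness, and drift conditions \citep{lee}. In reinforcement learning, \citet{xie} compare the mixture of past distributions with the best dominating measure, up to a logarithmic factor. To our knowledge, no replenishment rule has been shown to come within a constant factor of the smallest possible cost on each data set.

We provide such a rule and determine the best constant. Writing $[\cdot]$ for a density, the targets are
\begin{equation}\label{eq:recursion}
\pi_t(\theta):=[\theta\mid y_{1:t}]\propto[y_t\mid\theta,y_{1:(t-1)}]\,\pi_{t-1}(\theta),\qquad \pi_0(\theta)=[\theta].
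\end{equation}
We require an ESS of at least $M$ at every $t$ and count the likelihood evaluations made at the particles. Our rule attaches a price to each target and raises it until the ESS is restored. The prices determine where particles are added and which existing particles are worth updating. If $\pi_0,\dots,\pi_t$ are available for this design step, the rule costs at most twice the optimum in hindsight, and no online rule has a better guarantee. The bound holds for each data set, so it requires no assumption on dependence, dimension, identifiability, or correct specification. A second theorem covers imperfect replenishment. It needs only coarse fitted densities and compares the rule with all particle methods, at the expense of a constant factor in the error.

Section \ref{sec:methods} sets up the problem and presents the rule. Section \ref{sec:theory} states the optimality results. Section \ref{sec:applications} quantifies the gain over whole-sample replenishment in two models, and Section \ref{sec:discussion} discusses limitations. All proofs are in Appendix \ref{app:proofs}.

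\section{Methods}\label{sec:methods}

\subsection{Importance Sampling}

We combine the sample size and the proposal into an \emph{intensity}, which is a non-negative integrable function $\lambda$ on the parameter space $\Theta$. A sample of size $N$ from a proposal $g$ has intensity $Ng$. We draw the particles $\{\theta_m\}$ as a Poisson process with intensity $\lambda$, and estimate $\pi(f)=\int f\pi$ by
\begin{equation}\label{eq:estimators}
\hat I(f)=\sum_m\frac{\pi(\theta_m)}{\lambda(\theta_m)}f(\theta_m)
\qquad\text{or}\qquad
\tilde I(f)=\hat I(f)/\hat I(1),
\end{equation}
with $0/0=0$. The second estimator does not require the normalizing constant of $\pi$. The ESS of order $\gamma\ge1$ is
\begin{equation}\label{eq:ess}
S_\gamma(\pi|\lambda)=\left\{\int\pi^\gamma\lambda^{1-\gamma}\right\}^{-\frac1{\gamma-1}}\quad(\gamma>1),
\qquad
S_1(\pi|\lambda)=\exp\left\{\int\pi\log\frac\lambda\pi\right\},
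\end{equation}
where the integrals are over $\{\pi>0\}$ (see \citealp{huggins}, for the empirical versions). It is the power mean of order $1-\gamma$ of $\lambda/\pi$ under $\pi$, and hence is at most $\int_{\{\pi>0\}}\lambda$.

The usual ESS is $S_2$, and the quality $Q(t|s)$ of \citet{barreto} equals $S_2(\pi_t|\pi_s)$. If $S_2\ge M$, then $\hat I(f)$ is unbiased with variance $\int f^2\pi^2/\lambda\le1/M$ for all $|f|\le1$. The case $\gamma=1$ is the Kullback--Leibler criterion of \citet{chatterjee}.

\subsection{Replenishment Schedules and Their Cost}

A \emph{schedule} is a sequence of intensities $\lambda=(\lambda_0,\dots,\lambda_n)$. It is \emph{feasible} if $S_\gamma(\pi_t|\lambda_t)\ge M$ for all $t$. It is \emph{online} if $\lambda_t$ depends only on the data observed by time $t$ and possibly on independent randomness. If estimates are needed only on a coarser grid, each $y_t$ can be taken to be a batch.

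To run a schedule, take one unit-rate Poisson process on $\Theta\times(0,\infty)$ and call its point $(\theta,x)$ \emph{active} at time $t$ if $x<\lambda_t(\theta)$. This is the permanent random number device of survey sampling \citep{brewer}. The points active at time $t$ form a Poisson process with intensity $\lambda_t$. A point is generated only when it first becomes active, and an inactive point keeps its stored likelihood calculations in case it is needed again.

Let $\rho(A)$ be the cost of weighting one particle at all times in $A\subseteq\{0,\dots,n\}$. In the recursion (\ref{eq:recursion}), let $c(t)$ be the cost of evaluating the likelihood of $y_{1:t}$ at one point, either at once or in stages, with $c$ positive and non-decreasing. This gives the \emph{recursive cost}
\begin{equation}\label{eq:chain}
\rho(A)=c(\max A),\qquad \rho(\varnothing)=0 .
\end{equation}
For example, $c(t)$ is of order $t$ for independent data and of order $t^3$ for a Gaussian process, while $c\equiv1$ counts particles. More generally, each target may condition on its own subset of independent observations, as in cross-validation or with moving windows. Then $\rho(A)$ is the size of the union of the subsets indexed by $A$. In all cases, the expected cost of a schedule is
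\begin{equation}\label{eq:cost}
C(\lambda)=\int\hat\rho\big(\lambda_0(\theta),\dots,\lambda_n(\theta)\big)\,d\theta,
\qquad
\hat\rho(z)=\int_0^\infty\rho(\{t:z_t>x\})\,dx .
\end{equation}

\subsection{Instance-Optimal Replenishment}

\subsubsection{Prices}

Each accuracy requirement that we use has the form $\int\ell_t(\theta,\lambda_t(\theta))\,d\theta\le\kappa$. For the ESS, take
\begin{equation}\label{eq:loss1}
\ell_t(\theta,z)=\pi_t(\theta)\,V_\gamma\!\left(\frac z{\pi_t(\theta)}\right),\qquad\kappa=V_\gamma(M),
\end{equation}
where $V_\gamma(x)=x^{1-\gamma}/(\gamma-1)$ for $\gamma>1$, $V_1(x)=-\log x$, and $\ell_t=0$ where $\pi_t=0$. Given prices $a=(a_0,\dots,a_n)\ge0$, let $z(\theta;a)$ be the coordinatewise largest minimizer over $z\in[0,\infty)^{n+1}$ of
\begin{equation}\label{eq:lagrangian}
F_a(z)=\hat\rho(z)+\sum_{s:\,a_s>0}a_s\,\ell_s(\theta,z_s).
\end{equation}
Algorithm \ref{alg:main} sets each price when its target arrives and never revises it. Future targets have price zero, so the resulting schedule is online. Lemmas \ref{lem:pointwise} and \ref{lem:key} show that every step is well defined.

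\begin{algorithm}[tb!]
\caption{Instance-Optimal Replenishment}\label{alg:main}
\begin{algorithmic}
\State Set $a\gets(0,\dots,0)$
\For{$t\in\{0,\dots,n\}$}
\State Raise $a_t$ to the smallest value for which $\int\ell_t\big(\theta,z_t(\theta;a)\big)\,d\theta\le\kappa$
\State Set $\lambda_t(\theta)\gets z_t(\theta;a)$
\State Update the likelihood at each point $(\theta,x)$ with $x<\lambda_t(\theta)$ \Comment{in parallel}
\State Report these points with weights proportional to $\pi_t(\theta)/\lambda_t(\theta)$
\EndFor
\end{algorithmic}
\end{algorithm}

\subsubsection{Recursion}

For the recursive cost (\ref{eq:chain}) and the loss (\ref{eq:loss1}), minimizing (\ref{eq:lagrangian}) is an isotonic regression problem \citep{barlow}. As verified in Appendix \ref{app:proofs}, its solution gives
\begin{equation}\label{eq:closed}
\lambda_t(\theta)=\min_{0\le s\le t}\left\{\frac{\sum_{j=s}^ta_j\,\pi_j(\theta)^\gamma}{c(t)-c(s-1)}\right\}^{1/\gamma},
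\end{equation}
where $c(-1)=0$ and terms with a zero denominator are omitted. Each update therefore requires solving one monotone equation in $a_t$. Because $\lambda_t\le\sum_{j\le t}\{a_j/c(t)\}^{1/\gamma}\pi_j$, new points can be generated by rejection from a mixture of partial posteriors.

When $c\equiv1$ and $\gamma=2$, the rule is $\lambda_t=(\sum_{j\le t}a_j\pi_j^2)^{1/2}$. When $c\equiv1$ and $\gamma=1$, it adds just enough draws from the current posterior and uses ordinary mixture weights.

\subsubsection{Adaptation}

In adaptive IS, proposals are built from fitted densities $g_t$ that are cheap to evaluate. Given a tolerance $\varepsilon>0$ and a constant $B\ge1$, we then run Algorithm \ref{alg:main} with
\begin{equation}\label{eq:loss2}
\ell_t(\theta,z)=\frac{g_t(\theta)^2}{z+g_t(\theta)/\eta},\qquad\eta=16\varepsilon,\qquad\kappa=4B^2\eta^2,
\end{equation}
and $\ell_t=0$ where $g_t=0$. The term $g_t/\eta$ lets the rule ignore regions of negligible mass. The schedule now depends only on the fitted densities, and the likelihood is evaluated only at active particles.

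\section{Theory}\label{sec:theory}

\subsection{Notation and Assumptions}

The data are fixed unless stated otherwise. The targets $\pi_0,\dots,\pi_n$ are arbitrary probability densities with respect to a $\sigma$-finite measure $d\theta$. We call the parameter \emph{continuous} if this is Lebesgue measure on $\mathbb{R}^d$. We assume that $\rho$ is non-decreasing, zero on the empty set, positive on all other sets, and submodular:
\[
\rho(A\cup A')+\rho(A\cap A')\le\rho(A)+\rho(A').
\]
All the costs in Section \ref{sec:methods} have these properties. The optimal cost in hindsight is
\[
C^*_\gamma(M)=\inf\{C(\lambda):\lambda\text{ is feasible}\},
\]
where the schedule may depend on all the data. We set $r_\gamma=\gamma^{1/(\gamma-1)}$ for $\gamma>1$ and $r_1=e$, so that $r_2=2$.

We also use a broader benchmark. A \emph{particle method} is any random finite set $\mathcal X\subset\Theta$ with random real weights $W_{t,x}$. It estimates $\pi_t(f)$ by $\mu_t(f)=\sum_{x\in\mathcal X}W_{t,x}f(x)$. Its cost and its error are, respectively,
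\[
\E\sum_{x\in\mathcal X}\rho(\{t:W_{t,x}\ne0\})
\qquad\text{and}\qquad
\max_t\sup_{|f|\le1}\E|\mu_t(f)-\pi_t(f)|,
\]
where the supremum is over measurable $f$. The points and weights may have any joint distribution, and it may depend on all the data. This class includes Markov chain, sequential, stratified, and randomized quasi-Monte Carlo methods. A particle method is online if the distribution of $\mu_t$ depends only on the data observed by time $t$.

\subsection{Optimality Results}

\begin{theorem}\label{thm:main}
Let $\gamma\ge1$ and $M>0$.
\begin{enumerate}
\item[(i)] For all targets $\pi_0,\dots,\pi_n$ and every $\rho$ as above, Algorithm \ref{alg:main} with the loss (\ref{eq:loss1}) produces a feasible online schedule $\lambda$ with
\[
C(\lambda)\le r_\gamma\,C^*_\gamma(M).
\]
\item[(ii)] Let $\rho$ be a recursive cost with $c(t+1)/c(t)\to1$, and let $\delta>0$. There are an $n$ and a Bayesian model with a continuous parameter such that, for data generated from the model, every feasible online schedule $\lambda$ satisfies
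\[
\E\{C(\lambda)/C^*_\gamma(M)\}\ge r_\gamma-\delta .
\]
\end{enumerate}
\end{theorem}

In particular, whenever some schedule maintains the ESS at cost $O(n^p)$, so does Algorithm \ref{alg:main}, without a choice of growth rate or knowledge of the rate of posterior concentration. This applies equally to dependent data, such as the geostatistical model of \citet{barreto} with any design and any ordering.

The proof of (i) rests on two observations. By submodularity, raising a price never lowers the intensity at any time, so everything bought earlier is part of the final minimizer of (\ref{eq:lagrangian}). Also, a price rises only while its constraint is violated, so the prices certify a lower bound on the cost of every feasible schedule. This is an online primal-dual argument in the tradition of \citet{buchbinder}, \citet{huang}, and \citet{azar}, combined with the monotonicity principle of \citet{topkis}. General online covering problems incur logarithmic factors, which the homogeneity of the ESS allows us to avoid. The constants $r_\gamma$ are those of the Hardy--Carleman inequalities for power means \citep{knopp}, and the model in (ii) is built from their near-extremal sequences.

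For the usual ESS, nothing is lost by restricting attention to IS.

\begin{corollary}\label{cor:unbiased}
For a continuous parameter, $C_2^*(M)$ is the infimum of the costs of all particle methods that satisfy $\E\mu_t(f)=\pi_t(f)$ and $\mathrm{Var}\,\mu_t(f)\le1/M$ for all $t$ and all $|f|\le1$. Algorithm \ref{alg:main} with the loss (\ref{eq:loss1}), $\gamma=2$, and the estimator $\hat I$ belongs to this class and costs at most twice as much as any member. For the costs in Theorem \ref{thm:main}(ii), no online method in the class guarantees a smaller factor.
\end{corollary}

These results use the exact densities to design the schedule. The next one uses fitted densities and also drops unbiasedness. If the $g_t$ come from a pilot run, we take that run to be independent of the Poisson process and condition on it.

\begin{theorem}\label{thm:fitted}
Let the parameter be continuous, and let $g_0,\dots,g_n$ be probability densities with
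\begin{equation}\label{eq:close}
\int(\pi_t-Bg_t)_+\le\varepsilon\qquad\text{and}\qquad\int(g_t-B\pi_t)_+\le\varepsilon\qquad\text{for all }t.
\end{equation}
Then Algorithm \ref{alg:main} with the loss (\ref{eq:loss2}) and the self-normalized estimator $\tilde I$ has error at most $672B^4\varepsilon$. Its cost $C(\lambda)$ is at most twice the cost of any particle method with error at most $\varepsilon$.
\end{theorem}

We have not optimized the constant in the error. Since $u\le2v+2(\sqrt u-\sqrt v)^2$, condition (\ref{eq:close}) holds with $B=2$ whenever $\int(\sqrt{\pi_t}-\sqrt{g_t})^2\le\varepsilon/2$. A fit at Hellinger distance of order $\sqrt\varepsilon$ is therefore enough for estimates with error of order $\varepsilon$, and no loss accumulates with $n$.

Theorem \ref{thm:fitted} does not charge for the fitting. When the data are fixed and the number of particles grows, that cost can be included and the sharp constant is recovered.

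\begin{corollary}\label{cor:pilot}
Consider a continuous parameter, a recursive cost, and $\gamma=2$. For each $\delta>0$ there is an online procedure that knows the prior, accesses the data only through likelihood evaluations, and has the following property. Fix any data set whose likelihoods $[y_{1:t}\mid\theta]$, $t\le n$, are square integrable under the prior. With probability tending to one as $M\to\infty$, the schedule is feasible and its cost, together with all likelihood evaluations used for fitting, is at most $(2+\delta)C_2^*(M)$.
\end{corollary}

\section{Applications}\label{sec:applications}

We compare Algorithm \ref{alg:main}, using the loss (\ref{eq:loss1}) with $\gamma=2$, to \emph{whole-sample} rules. At each time, such a rule either keeps its particles and their intensity, or abandons them permanently and draws a new sample. A sample with intensity $\lambda$ that is last used at time $t$ costs $c(t)\int\lambda$. The \emph{standard rule} with threshold $q\in(0,1)$ holds a sample with intensity $(M/q)\pi_s$, starting from $s=0$, and replaces it by one with intensity $(M/q)\pi_t$ as soon as $Q(t|s)<q$. Both comparisons below are analytical.

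\subsection{Mean Estimation}

\citet{barreto} point out that a model which understates the variance of the data needs more replenishment. Most of this additional cost can be avoided.

\begin{proposition}\label{prop:mean}
Fit the model $y_i\mid\theta\sim\mathrm{Normal}(\theta,1)$, $\theta\sim\mathrm{Normal}(0,1)$ to i.i.d.\ $\mathrm{Normal}(0,v)$ data, where $1\le v\le n$, and let $c(t)=t+1$. The expected cost of Algorithm \ref{alg:main} is at most $30M\sqrt v\,(n+1)$. The expected cost of the standard rule is at least $k_qMvn$, where $k_q>0$ depends only on $q$.
\end{proposition}

The posterior mean behaves like a random walk. The standard rule pays each time the walk moves by a few posterior standard deviations, whereas Algorithm \ref{alg:main} pays only for the range that the walk covers.

\subsection{Localized Updates}

The gap can be much larger, even for a correct model and even if the whole-sample rule may use any proposal and any sample size.

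\begin{proposition}\label{prop:gap}
Let $n$ be even, $k=10n$, $\theta\sim\mathrm{Uniform}(0,k^3]$, and let $y_1,\dots,y_n$ be i.i.d.\ given $\theta$ with
\[
[y\mid\theta]=\frac{1+k^2\ind\{y=\lceil\theta\rceil\}}{k^3+k^2},\qquad y\in\{1,\dots,k^3\}.
\]
The event $E$ that the observations are distinct has probability at least $0.9$. For any recursive cost, Algorithm \ref{alg:main} costs at most $2.2\,Mc(n)$ on $E$. Every feasible online whole-sample rule has expected cost at least $Mn\,c(n/2)/8$ given $E$.
\end{proposition}

With $c(t)=(t+1)^p$, the two costs are of order $Mn^p$ and $Mn^{p+1}$. The latter is the cost of replacing the sample after every observation. Each observation damages the weights only in a small region, and a whole-sample rule cannot repair that region alone.

\section{Discussion}\label{sec:discussion}

Under perfect replenishment, knowledge of future data reduces the cost of maintaining the usual ESS by a factor of at most two. Reaching this bound requires choosing where to replenish as well as when. By Proposition \ref{prop:gap}, no tuning of thresholds, proposals, or sample sizes gives a whole-sample rule a similar guarantee.

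The results have several limitations. Our cost counts likelihood evaluations. It omits memory, communication, and the operations on fitted densities needed to compute prices and intensities, so the rule is best suited to expensive likelihoods. In particular, we do not optimize latency. The benchmark requires accuracy at every update time and for all bounded integrands, and a method aimed only at the final posterior or at a few smooth summaries may be cheaper. Finally, Theorem \ref{thm:fitted} assumes that adequate fitted densities are available, while Corollary \ref{cor:pilot} constructs them only for large $M$. Finite-sample conditions under which the particles themselves can supply these fits remain to be found.

\appendix

\section{Technical Proofs}\label{app:proofs}

We prove three lemmas and then derive the results from them. Write $\rho_t=\rho(\{t\})>0$. By its definition, $\hat\rho$ is continuous, non-decreasing, and positively homogeneous, with $\hat\rho(\ind_A)=\rho(A)$ and $\hat\rho(z)\ge\rho_tz_t$. Applying submodularity to level sets gives
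\begin{equation}\label{eq:lattice}
\hat\rho(z\vee z')+\hat\rho(z\wedge z')\le\hat\rho(z)+\hat\rho(z').
\end{equation}
We also use the theorem of \citet{lovasz} that $\hat\rho$ is convex when $\rho$ is submodular. Together with homogeneity, this makes $\hat\rho$ and $C$ subadditive.

The first lemma studies (\ref{eq:lagrangian}) at a fixed $\theta$, which we suppress. For both (\ref{eq:loss1}) and (\ref{eq:loss2}), each $\ell_s:[0,\infty)\to(-\infty,\infty]$ is continuous, non-increasing, finite on $(0,\infty)$, and $o(z)$ as $z\to\infty$. It is also either strictly convex or identically zero.

\begin{lemma}\label{lem:pointwise}
The function $F_a$ has a largest minimizer $z(a)$, which is non-decreasing in $a$. Let $\varphi(a)=\min F_a$. Fix all prices except $a_t=b$, and write $z(b)$ and $\varphi(b)$. Then $b\mapsto\ell_t(z_t(b))$ is continuous from $[0,\infty)$ to $(-\infty,\infty]$, and
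\begin{equation}\label{eq:envelope}
\varphi(b)-\varphi(0)=\int_0^b\ell_t(z_t(u))\,du .
\end{equation}
\end{lemma}

\begin{proof}
The function $F_a$ is lower semicontinuous, is finite at $(1,\dots,1)$, and tends to infinity with $\max_sz_s$. Its minimizers therefore form a non-empty compact set. Let $a\le a'$, and let $z$ and $z'$ minimize $F_a$ and $F_{a'}$. We claim that
\[
F_a(z\wedge z')+F_{a'}(z\vee z')\le F_a(z)+F_{a'}(z').
\]
The terms in $\hat\rho$ satisfy (\ref{eq:lattice}). The loss terms of index $s$ agree on both sides unless $z_s>z'_s$ and $a'_s>0$. In that case the right side exceeds the left by $(a'_s-a_s)\{\ell_s(z'_s)-\ell_s(z_s)\}\ge0$. This proves the claim, so $z\vee z'$ minimizes $F_{a'}$. Taking $a=a'$ shows that the minimizer with the largest coordinate sum dominates all others. Taking general $a\le a'$ then gives $z(a)\le z(a')$.

As a function of $b$, $\varphi$ is finite and concave on $(0,\infty)$, with supergradient $\ell_t(z_t(b))$ at $b$. For $0<b\le1$ and $h>0$,
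\[
\varphi(0)+b\,\ell_t(z_t(1))\le\varphi(b)\le\varphi(0)+h\rho_t+b\,\ell_t(h).
\]
The lower bound uses $z_t(b)\le z_t(1)$, and the upper bound follows by adding $h$ to coordinate $t$ of $z(0)$. Thus $\varphi$ is also continuous at zero, and (\ref{eq:envelope}) follows.

By monotonicity, $z$ has one-sided limits at each $b$. They are minimizers at $b$, by lower semicontinuity and the continuity of $\varphi$. The right limit dominates the largest minimizer $z(b)$ and hence equals it. For $b>0$, either $\ell_t\equiv0$ or strict convexity forces all minimizers to share coordinate $t$. So the left limit gives the same value of $\ell_t$.
\end{proof}

The map $\theta\mapsto z(\theta;a)$ is measurable by the measurable maximum theorem. For the loss (\ref{eq:loss1}), differentiating $u\mapsto F_a(uz)$ at $u=1$ shows that the minimizer satisfies
\begin{equation}\label{eq:euler}
\hat\rho(z)=\sum_{s:\,a_s\pi_s>0}a_s\pi_s\,(z_s/\pi_s)^{1-\gamma}.
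\end{equation}
The next lemma integrates over $\theta$ and contains the inequalities behind both theorems.

\begin{lemma}\label{lem:key}
For either loss, Algorithm \ref{alg:main} is well defined and $\int\ell_t(\theta,\lambda_t(\theta))\,d\theta\le\kappa$ for all $t$. Let $a$ be its final prices, and put
\[
\bar a=\sum_ta_t,\qquad\bar C=\int\hat\rho(z(\theta;a))\,d\theta,\qquad\Phi=\int\varphi(\theta;a)\,d\theta .
\]
Then $C(\lambda)\le\bar C$, $\Phi$ is finite, and for every schedule $\zeta$,
\begin{equation}\label{eq:key}
\kappa\bar a\le\Phi\le C(\zeta)+\sum_{t:\,a_t>0}a_t\int\ell_t(\theta,\zeta_t(\theta))\,d\theta .
\end{equation}
\end{lemma}

\begin{proof}
At step $t$, let $L_t(b)=\int\ell_t(\theta,z_t(\theta;b))\,d\theta$, which is non-increasing in the current price $b$. By Lemma \ref{lem:pointwise}, $z_t$ can only decrease if all other prices are set to zero. The problem then reduces to minimizing $\rho_tx+b\,\ell_t(\theta,x)$ over $x\ge0$. For $b>0$ this gives the following bounds.

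For the loss (\ref{eq:loss1}), $z_t\ge(b/\rho_t)^{1/\gamma}\pi_t$, and so $\ell_t\le\pi_tV_\gamma\{(b/\rho_t)^{1/\gamma}\}$. If $\gamma>1$, then $\ell_t\ge0$. If $\gamma=1$, then $\ell_t\ge-z_t\ge-\sum_sa_s\pi_s/\rho_t$ by (\ref{eq:euler}). For the loss (\ref{eq:loss2}), $z_t+g_t/\eta\ge(b/\rho_t)^{1/2}g_t$, and so $0\le\ell_t\le(\rho_t/b)^{1/2}g_t$.

In every case, $L_t(b)\le\kappa$ for large $b$. Moreover, $L_t$ is continuous on $(0,\infty)$ by dominated convergence and at zero by monotone convergence. Hence there is a smallest $a_t\ge0$ with $L_t(a_t)\le\kappa$, and $L_t(b)>\kappa$ for $b<a_t$.

We have $\varphi=0$ when all prices vanish. Sum (\ref{eq:envelope}) over the steps and integrate over $\theta$. The lower bounds on $\ell_t$ allow us to exchange the integrals, which gives
\[
\Phi=\sum_t\int_0^{a_t}L_t(b)\,db\ge\kappa\bar a .
\]
The second inequality in (\ref{eq:key}) holds because $\varphi$ is a minimum. Taking $\zeta_t=\pi_t$ in it shows that $\Phi<\infty$. Finally, prices only increase, so $\lambda_t(\theta)\le z_t(\theta;a)$ for all $t$, and $C(\lambda)\le\bar C$.
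\end{proof}

The last lemma converts a particle method into a schedule. Define
\[
D_\eta(\pi|\lambda)=\int_{\{\pi>0\}}\frac{\pi^2}{\lambda+\pi/\eta}.
\]

\begin{lemma}\label{lem:particle}
Consider a continuous parameter and a particle method of finite cost. Let $\zeta_t$ be the density of the absolutely continuous part of the mean measure of $\{x\in\mathcal X:W_{t,x}\ne0\}$. Then $C(\zeta)$ is at most the cost of the method. In addition:
\begin{enumerate}
\item[(i)] If $\mu_t(f)$ is unbiased with variance at most $1/M$ for all $|f|\le1$, then $S_2(\pi_t|\zeta_t)\ge M$.
\item[(ii)] If the error is at most $\varepsilon$ and $\eta=16\varepsilon$, then $D_\eta(\pi_t|\zeta_t)\le\eta^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
For non-empty $A$, consider the points whose weights are non-zero exactly at the times in $A$. Let $\nu_A$ be the density of the absolutely continuous part of their mean measure. Then $\zeta=\sum_A\nu_A\ind_A$, so $\hat\rho(\zeta)\le\sum_A\nu_A\rho(A)$. Integrating gives the bound on $C(\zeta)$.

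Fix $t$. Let $J$ range over the dyadic cubes of side $2^{-i}$, and put
\[
U_i^2=\sum_J\{\mu_t(\ind_J)-\pi_t(\ind_J)\}^2,\qquad U^2=\sum_{x\in\mathcal X}W_{t,x}^2 .
\]
The cubes eventually separate the points of $\mathcal X$, and $\sum_J\pi_t(\ind_J)^2\le\sup_J\pi_t(\ind_J)\to0$. Hence $U_i\to U$. Let $f$ take an independent random sign on each cube. Averaged over the signs, $\{\mu_t(f)-\pi_t(f)\}^2$ has mean $U_i^2$. By Khintchine's inequality \citep{szarek}, $|\mu_t(f)-\pi_t(f)|$ has mean at least $U_i/\sqrt2$. Fatou's lemma therefore gives $\E U^2\le1/M$ in case (i) and $\E U\le\sqrt2\,\varepsilon$ in case (ii).

Now take $f=\pi_t/(\zeta_t+\pi_t/\eta)$, set to zero where $\pi_t=0$ and on a null set carrying the singular part of the mean measure. With $D=D_\eta(\pi_t|\zeta_t)$ and $T=\sum_{x:\,W_{t,x}\ne0}f(x)^2$, we have
\[
0\le f\le\eta,\qquad\pi_t(f)=D,\qquad\E T=\int\zeta_tf^2\le D,\qquad\mu_t(f)\le U\sqrt T .
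\]
In case (i), the Cauchy--Schwarz inequality gives $D=\E\mu_t(f)\le\sqrt{D/M}$. Thus $D\le1/M$ for every $\eta$, and we let $\eta\to\infty$.

In case (ii), each of the inequalities $U\le4\sqrt2\,\varepsilon$, $T\le4D$, and $|\mu_t(f)-D|\le4\varepsilon\eta$ fails with probability at most $1/4$. They hold together with positive probability, so
\[
D\le8\sqrt2\,\varepsilon\sqrt D+4\varepsilon\eta=\eta\sqrt{D/2}+\eta^2/4 .
\]
Since $1/\sqrt2+1/4<1$, this forces $D\le\eta^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
(i) Feasibility is part of Lemma \ref{lem:key}. Let $\lambda^*$ be any feasible schedule, and apply (\ref{eq:key}) with $\zeta=r_\gamma\lambda^*$.

If $\gamma>1$, then $V_\gamma(r_\gamma x)=V_\gamma(x)/\gamma$, so
\[
\Phi\le r_\gamma C(\lambda^*)+\kappa\bar a/\gamma\le r_\gamma C(\lambda^*)+\Phi/\gamma .
\]
By (\ref{eq:euler}), $\Phi=\bar C+\bar C/(\gamma-1)$. Hence $C(\lambda)\le\bar C=(1-1/\gamma)\Phi\le r_\gamma C(\lambda^*)$.

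If $\gamma=1$, then $V_1(ex)=V_1(x)-1$, so $\kappa\bar a\le eC(\lambda^*)+(\kappa-1)\bar a$. By (\ref{eq:euler}), $\bar C=\bar a$. Hence $C(\lambda)\le eC(\lambda^*)$.

(ii) Let $\theta$ be uniform on $(0,K]$, divided into $K$ unit cells, and let $n=n_0+K-1$. The first $n_0$ observations are constant. Each later observation names a cell, chosen uniformly among those that do not contain $\theta$ and have not been named. The posterior is uniform on the remaining cells, and given the past, the next cell named is uniform among them. Give label $j$ to the cell named when $j$ cells remain, and label $1$ to the cell containing $\theta$.

Consider a feasible online schedule at the time $t\ge n_0$ at which $j$ cells remain. Feasibility requires $\lambda_t$ to put mass at least $M$ on their union. Its expected mass on the cell with label $j$ is therefore at least $M/j$. The cells are disjoint, so
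\[
\E\,C(\lambda)\ge c(n_0)\,\E\int\max_{t\ge n_0}\lambda_t\ge c(n_0)M\sum_{j=1}^K\frac1j .
\]

In hindsight, we may use at all times the intensity equal to $Mh_j$ on the cell with label $j$, where
\[
h_j=\{j^\gamma-(j-1)^\gamma\}^{-1/(\gamma-1)}\quad(\gamma>1),\qquad h_j=(j-1)^{j-1}/j^j\quad(\gamma=1),
\]
and $0^0=1$. For each $i$, we have $\sum_{j\le i}h_j^{1-\gamma}=i^\gamma$ in the first case and $\prod_{j\le i}h_j=i^{-i}$ in the second. Thus the ESS equals $M$ at all times, and $C_\gamma^*(M)\le c(n)M\sum_{j\le K}h_j$ for every data set. It follows that
\[
\E\left\{\frac{C(\lambda)}{C^*_\gamma(M)}\right\}\ge\frac{c(n_0)}{c(n_0+K-1)}\cdot\frac{\sum_{j\le K}1/j}{\sum_{j\le K}h_j}.
\]
Since $jh_j\to1/r_\gamma$, the claim follows by taking first $K$ and then $n_0$ large.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:unbiased}]
A feasible schedule with $\gamma=2$ and the estimator $\hat I$ is a member of the class, with cost $C(\lambda)$. Conversely, Lemma \ref{lem:particle} turns any member into a feasible schedule of no greater cost, and this schedule is online if the method is. Now apply both parts of Theorem \ref{thm:main}.
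\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:fitted}]
For fixed $z\ge0$, the function $H(x)=x^2/(z+x/\eta)$ is non-decreasing and $\eta$-Lipschitz, and $H(Bx)\le B^2H(x)$. Hence $H(x')\le B^2H(x)+\eta(x'-Bx)_+$. By (\ref{eq:close}), every intensity $\xi$ satisfies
\begin{equation}\label{eq:transfer}
D_\eta(g_t|\xi)\le B^2D_\eta(\pi_t|\xi)+\eta\varepsilon,\qquad
D_\eta(\pi_t|\xi)\le B^2D_\eta(g_t|\xi)+\eta\varepsilon .
\end{equation}

To bound the cost, take a particle method with error at most $\varepsilon$ and finite cost, and let $\zeta$ be its schedule from Lemma \ref{lem:particle}. By (\ref{eq:transfer}), $D_\eta(g_t|\zeta_t)\le B^2\eta^2+\eta\varepsilon\le\kappa/2$. Then (\ref{eq:key}) gives
\[
\Phi\le C(\zeta)+\kappa\bar a/2\le C(\zeta)+\Phi/2 .
\]
The losses are non-negative, so $C(\lambda)\le\bar C\le\Phi\le2C(\zeta)$.

To bound the error, note that $D:=D_\eta(\pi_t|\lambda_t)\le B^2\kappa+\eta\varepsilon\le\frac92B^4\eta^2$ by (\ref{eq:transfer}). With $G=\{0<\pi_t\le\eta\lambda_t\}$, we have $\int_G\pi_t^2/\lambda_t\le2D$ and $\int_{G^c}\pi_t\le2D/\eta$. For $|f|\le1$, use the variance of $\hat I$ on $G$ and the triangle inequality on $G^c$ to obtain
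\[
\E|\hat I(f)-\pi_t(f)|\le\sqrt{2D}+4D/\eta\le21B^4\eta .
\]
Because $|\tilde I(f)|\le1$ and $\hat I(f)=\tilde I(f)\hat I(1)$, we have $|\tilde I(f)-\hat I(f)|\le|\hat I(1)-1|$. The error of $\tilde I$ is thus at most $42B^4\eta=672B^4\varepsilon$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:pilot}]
Choose nested finite partitions, indexed by $M$, that generate the Borel sets and have $o(\sqrt M)$ cells. In each cell of positive prior mass, draw $\lceil\sqrt M\rceil$ points from the prior restricted to that cell. Updating the likelihood at these points costs $o(M)c(n)$.

Approximate each likelihood by its sample mean on each cell. The expected squared $L^2(\pi_0)$ distance between the sample means and the exact cell means is $O(M^{-1/2})$. The exact cell means converge to the likelihood in $L^2(\pi_0)$ by martingale convergence. Let $g_t$ be proportional to $\pi_0$ times the approximation, or $g_t=\pi_0$ if the approximation vanishes. Writing $\|h\|_\xi=(\int h^2/\xi)^{1/2}$, we conclude that $\Delta=\max_t\|g_t-\pi_t\|_{\pi_0}\to0$ in probability.

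Fix $\beta>0$. Run Algorithm \ref{alg:main} with the loss (\ref{eq:loss1}), the targets $g_t$, and the level $(1+\beta)M$, obtaining $\lambda$. Use the defensive schedule $\lambda_t+\beta M\pi_0$ \citep{hesterberg}. Since $S_2(\pi|\xi)=\|\pi\|_\xi^{-2}$ and
\[
\|\pi_t\|_{\lambda_t+\beta M\pi_0}\le\{(1+\beta)M\}^{-1/2}+\Delta(\beta M)^{-1/2},
\]
this schedule is feasible once $\Delta$ is below a constant that depends only on $\beta$.

Similarly, any feasible $\lambda^*$ satisfies $\|g_t\|_{\lambda_t^*+\beta M\pi_0}\le M^{-1/2}(1+\Delta/\sqrt\beta)$. For small $\Delta$, the schedule $(1+\beta)^2(\lambda^*_t+\beta M\pi_0)$ is therefore feasible for the $g_t$ at level $(1+\beta)M$. By Theorem \ref{thm:main}(i) and subadditivity, the total cost is at most
\[
2(1+\beta)^2\{C_2^*(M)+\beta Mc(n)\}+\beta Mc(n)+o(M)c(n).
\]
Since $C_2^*(M)\ge Mc(n)$, it suffices to choose $\beta$ with $2(1+\beta)^3+\beta<2+\delta$.
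\end{proof}

\begin{proof}[Proof of Equation (\ref{eq:closed})]
Coordinates after $t$ carry no loss, so they can be set to zero and ignored. Replacing each $z_j$ by $\max_{j\le i\le t}z_i$ leaves $\hat\rho$ unchanged and does not increase the loss. The largest minimizer therefore has $z_0\ge\dots\ge z_t$, and on such vectors $\hat\rho(z)=\sum_{j\le t}\{c(j)-c(j-1)\}z_j$.

Put $u_j=a_j\pi_j^\gamma$. If $z_t>0$, lowering $z_s,\dots,z_t$ together cannot reduce $F_a$. This gives $c(t)-c(s-1)\le\sum_{j=s}^tu_jz_j^{-\gamma}\le z_t^{-\gamma}\sum_{j=s}^tu_j$. So $z_t$ is at most the right side of (\ref{eq:closed}), which is also clear when $z_t=0$.

For the reverse inequality, let $s$ be the first index with $z_s=z_t$. The coordinates $z_s,\dots,z_t$ can be raised together, so maximality implies $c(t)>c(s-1)$. If $z_t>0$, minimality gives $c(t)-c(s-1)\ge z_t^{-\gamma}\sum_{j=s}^tu_j$. If $z_t=0$, then $u_s=\dots=u_t=0$ because the loss is finite. In both cases, this $s$ attains equality.
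\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:mean}]
Here $\pi_t$ is normal with mean $m_t=\sum_{i\le t}y_i/(t+1)$ and variance $\sigma_t^2=1/(t+1)$. The schedule $M\pi_t$ is feasible. Split the times into blocks $T_j=\{t\le n:2^j\le t+1<2^{j+1}\}$. For $t\in T_j$, $\pi_t$ is at most $\sqrt2$ times the $\mathrm{Normal}(m_t,2^{-j})$ density. With $R_j=\max_{t\in T_j}|m_t|$, this gives
\[
\int\max_{t\in T_j}\pi_t\le\sqrt2\,(1+0.8\cdot2^{j/2}R_j).
\]
Doob's inequality gives $\E R_j\le2\sqrt{2v}\,2^{-j/2}$, so the left side has mean at most $5\sqrt v$. Also, $\sum_jc(\max T_j)\le3(n+1)$. By subadditivity, $\E\,C_2^*(M)\le15M\sqrt v\,(n+1)$, and Theorem \ref{thm:main} gives the first claim.

For the standard rule, the power mean inequality gives
\[
Q(t|s)\le\left(\int\sqrt{\pi_s\pi_t}\right)^2=\frac{2\sigma_s\sigma_t}{\sigma_s^2+\sigma_t^2}\exp\left\{-\frac{(m_t-m_s)^2}{2(\sigma_s^2+\sigma_t^2)}\right\}.
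\]
If $Q(t|s)\ge q$ and $t\ge n/2$, then $\sigma_s\le2\sigma_t/q$, and hence $|m_t-m_s|\le b/\sqrt n$ with $b^2=20q^{-2}\log(1/q)$. Let $h=\lceil64b^2n/v\rceil$ and $n/2\le t\le n-h$. If there is no replenishment in $(t,t+h]$, then $|m_{t+h}-m_t|\le2b/\sqrt n$. This difference is normal with variance at least $hv/(4n^2)\ge16b^2/n$, so a replenishment occurs with probability at least $1/2$.

There are $\lfloor n/(2h)\rfloor$ disjoint intervals of this kind, and every sample used at a time $t\ge n/2$ costs at least $Mn/2$. The expected cost is therefore at least
\[
\frac{Mn}2\left(1+\frac12\left\lfloor\frac n{2h}\right\rfloor\right)\ge\frac{Mn^2}{8h}\ge\frac{Mvn}{8(64b^2+1)},
\]
where the last step uses $v\le n$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:gap}]
Given distinct past observations, the next one repeats a value with probability at most $(n+k^2)/(k^3+k^2)\le1/k$. Hence $\Prb(E)\ge1-n/k=0.9$. On $E$,
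\[
\pi_t(\theta)=\frac{1+k^2\ind\{\lceil\theta\rceil\in\{y_1,\dots,y_t\}\}}{k^3+tk^2}\le1.1\,\pi_n(\theta).
\]
The constant schedule $1.1M\pi_n$ is thus feasible, and Theorem \ref{thm:main} gives the upper bound.

For the lower bound, condition on $E$ throughout. The unit cell indexed by $y_t$ has $\pi_t$-mass at least $1/(2k)$. By the Cauchy--Schwarz inequality, feasibility requires its $\lambda_t$-mass to be at least $M/(4k^2)$. If $\int\lambda_{t-1}\le Mk/16$, at most $k^3/4$ cells have that much mass under $\lambda_{t-1}$. By symmetry, $y_t$ is uniform on the unseen values given the past, and there are at least $k^3/2$ of them. The sample must then be replaced at time $t$ with probability at least $1/2$.

Let $G$ be the event that $\int\lambda_t>Mk/16$ for some $t\ge n/2$. If $\Prb(G\mid E)\ge1/2$, the expected cost is at least $Mk\,c(n/2)/32\ge Mn\,c(n/2)/8$. Otherwise, each of the $n/2$ times $t>n/2$ brings a replacement with probability at least $1/4$. Every new sample has mass at least $M$, so the expected cost is again at least $Mn\,c(n/2)/8$.
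\end{proof}

\end{document}
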